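# Convergence and Depth of Iterated Liftings in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piecewise linear liftings yield computable bounds on a stochastic program once the lifted support is replaced with a tractable outer approximation. Liftings can be composed, with each outer approximation built from the previous one. We ask whether the resulting bounds converge, and how many layers this takes. For one-stage linear stochastic programs with fixed recourse, we prove that the best primal (dual) bound converges geometrically in the number of layers whenever some primal (dual) linear decision rule is strictly feasible. If this rule has margin $\delta$, and the number and size of the slacks are bounded, then our error bound halves every $\mathcal O(\delta^{-2})$ layers. The exponent is optimal. On a problem with one decision and two uncertain parameters, $\Omega(\delta^{-2})$ layers are needed to halve the error of linear decision rules, however many folding directions and breakpoints each layer has, and for $\delta=0$ no depth helps. We also show that, given a strictly feasible linear rule, the loss caused by the outer approximation can be made arbitrarily small by additional folds. Their number is polynomial in the number of constraints, the inverse relative margin and the number of digits of accuracy.

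## 1 Introduction

Adaptive decisions in a stochastic program are functions of the uncertain parameters. Restricting them to linear functions leads to a tractable upper bound [3], and the same restriction of the dual decisions leads to a lower bound [10]. Georghiou, Wiesemann and Kuhn [8] tighten both bounds by *lifting* the uncertain parameters. They fold the support along prescribed directions and use rules that are linear in the folded coordinates. Since the exact lifted problems are NP-hard, they impose the constraints on an outer approximation that convexifies each folding direction separately.

This outer approximation is known to be restrictive. Thomä, Schiffer and Wiesemann [15] show that every rule it admits induces a feasible linear rule, so that it offers no gain in robust optimization. In stochastic programming it does offer gains, but their extent has not been understood. A small example in [8, Examples 5.1 and 5.11] has a piecewise linear optimal policy, and yet none of the piecewise linear liftings tried there improves on the trivial upper bound. On the other hand, [8, Remark 3.5] observes that liftings can be composed.

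The goal of this paper is to determine what composition achieves. *If we keep folding the lifted support, and keep using the same outer approximation, do the bounds converge to the optimal value? How many layers does this take?* For the approximation of functions a single wide layer is enough. It turns out that depth is needed for a different task, namely to make the feasibility of a policy visible to the outer approximation.

Our main contributions are as follows.

1. For one-stage problems with fixed recourse, we prove that a single strictly feasible linear rule makes the corresponding bound converge geometrically in the depth (Theorem 3.7). Let $m$ be the number of constraints, and let $\kappa\ge1$ bound the distance between the slacks of this rule and the optimal slacks, divided by the margin of the rule. Then the error bound halves every $\mathcal O(\min\{8^m\kappa^2,m^4\kappa^3\}\log^3 2m)$ layers. We also identify the limit of the upper bounds for two-stage problems that admit a strictly feasible linear rule (Theorem 5.1).

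2. We prove that the exponent 2 is optimal at any width (Theorem 4.2). If one constraint of the example in [8] is relaxed by $\delta$, then $\mathcal O(\delta^{-2})$ layers make the upper bound exact, while $\Omega(\delta^{-2})$ layers are needed even to halve its error. In the original example no depth helps.

3. Given a strictly feasible linear rule, we show that every feasible lifted rule can be approximated by one that is feasible on the outer approximation. This takes a number of additional folds that is polynomial in $m$, the analogous ratio $\kappa$ and the number of digits of accuracy (Theorem 3.6). Under strict primal and dual linear feasibility, we obtain explicit liftings of pseudo-polynomial size with any prescribed positive gap (Corollary 3.8).

Earlier remedies for the weakness of the outer approximation replace it with a stronger one, using cuts [15], semidefinite constraints [16] or lifted extreme points [7]. Our results show that under strict linear feasibility the original construction suffices if it is iterated. Multilayer liftings were proposed and studied computationally by Rahal, Li and Papageorgiou [12]. Feasible linear rules are used in [5] to safeguard neural networks through an input-dependent convex combination. Our safeguard must instead be built from folds and verified by the outer approximation. We are not aware of earlier convergence rates or depth lower bounds for the iterated scheme.

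For folds with one breakpoint, the iterated outer approximation is the triangle relaxation of neural network verification [14]. Baader et al. [1] prove that it cannot give exact output ranges on all boxes for any network that computes the maximum of two numbers. Mao, Zhang and Vechev [11] restore exactness through multi-neuron relaxations. Our results give a quantitative counterpart on a fixed box. For the best network of depth $D$ computing $x=\min\{p,q\}$ on $[0,1]^2$, the triangle relaxation proves $x\le p$, $x\le q$ and $x\ge-\delta$ with $\delta=\Theta(D^{-1/2})$.

Section 2 defines iterated liftings. Section 3 proves convergence, and Section 4 proves the lower bound on the depth. Section 5 treats two-stage problems, and Section 6 discusses a procurement example.

**Notation** We write $\mathrm e$ for the vector of ones, and we set $\tau^+=\max\{\tau,0\}$ and $\tau^-=\max\{-\tau,0\}$. These operations, minima and inequalities apply to vectors componentwise. The norm $\|\cdot\|$ is Euclidean. From Section 2 on, the constants in $\mathcal O(\cdot)$ are absolute.

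## 2 Iterated Liftings

Let $\xi\in\mathbb R^k$ be a random vector with support $\Xi$. We study the one-stage stochastic program

$$
\begin{array}{ll}
\text{minimize} & \mathbb E\big(c(\xi)^\top x(\xi)\big)\\
\text{subject to} & Ax(\xi)\le b(\xi)\quad\text{almost surely}
\end{array}
\tag{$\mathcal{SP}$}
$$

over bounded measurable policies $x$, under the following conditions.

**(S1)** $\Xi$ is a compact subset of $\{\xi:\xi_1=1\}$.

**(S2)** The maps $b$ and $c$ are linear, and $A\in\mathbb R^{m\times n}$ has full column rank.

**(S3)** For every $\xi\in\Xi$, the linear program $\min\{c(\xi)^\top x:Ax\le b(\xi)\}$ has a finite optimal value.

The dual of this linear program is $\max\{-b(\xi)^\top y:A^\top y=-c(\xi),\ y\ge0\}$. Selecting the first optimal basis from a fixed list gives bounded Borel optimal policies $x^*$ and $y^*$. We set $s^*=b-Ax^*$ and denote the optimal value of $\mathcal{SP}$ by $\mathrm{OPT}$.

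Let $K\subseteq\{z:z_1=1\}$ be compact and convex. A *fold* consists of a linear form $t$ and a continuous piecewise linear function $\psi$ of one variable, possibly vector-valued. A *layer* is a finite family of folds $(t_i,\psi_i)_{i\in I}$. It defines the map $\Lambda(z)=\big(z,(\psi_i(t_i(z)))_{i\in I}\big)$ and the compact convex set

$$
K'=\Big\{\big(z,(w_i)_{i\in I}\big):\ z\in K,\ \ (t_i(z),w_i)\in\operatorname{conv}\{(\tau,\psi_i(\tau)):\tau\in t_i(K)\}\ \ \forall i\in I\Big\}.
\tag{1}
$$

This set contains $\Lambda(K)$ and projects onto $K$. For the breakpoint functions of [8, Section 4], the convex hulls in (1) are the simplices of [8, Lemma 4.3]. Thus $K'$ is the outer approximation of that paper, in the form used in [15].

**Definition 2.1** A *lifting of depth $D$* is a composition $L=\Lambda_D\circ\dots\circ\Lambda_1$ of layers, some of which may be empty. Its outer approximation $K_D$ is defined by $K_0=\operatorname{conv}\Xi$ and $K_d=K_{d-1}'$.

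Each range $t_i(K_{d-1})$ is found by optimizing a linear form over the previous outer approximation. Hence $K_D$ has a conic description whose size is polynomial in that of $K_0$ and in the total size of the folds. It is essential that we do not use ranges over the true lifted support. Computing those is the NP-hard task that the outer approximation is meant to avoid. We also do not require the components of $L$ to be linearly independent.

We call a linear function $f$ on the lifted space a *signal*, and we call $\bar f=f\circ L$ its *rule*. Constants, $b$ and $c$ are signals, because the lifted vector contains $\xi$. We write $f\preceq g$ if $f\le g$ on $K_D$. This implies $\bar f\le\bar g$ on $\Xi$, and it remains true when further layers are added. The tractable bounds of [8], with the lower bound in its maximization form, are

$$
\mathrm{UB}(L)=\inf\big\{\mathbb E(c^\top\bar x):\ x\text{ is a signal},\ Ax\preceq b\big\},
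\tag{$\mathcal{UB}$}
$$

$$
\mathrm{LB}(L)=\sup\big\{-\mathbb E(b^\top\bar y):\ y\text{ is a signal},\ y\succeq0,\ A^\top y=-c\text{ on }K_D\big\}.
\tag{$\mathcal{LB}$}
$$

As in [8], the moments of $L(\xi)$ are regarded as data of these problems. Let $\mathrm{UB}_D$ be the infimum of $\mathrm{UB}(L)$, and $\mathrm{LB}_D$ the supremum of $\mathrm{LB}(L)$, over all liftings of depth $D$. These values place no limit on the number of folds or breakpoints. They are monotone in $D$ and satisfy $\mathrm{LB}_D\le\mathrm{OPT}\le\mathrm{UB}_D$. Depth zero corresponds to linear decision rules.

The following necessary condition iterates an observation of [15, Theorem 2].

**Proposition 2.2** *If no primal linear decision rule is feasible, then $\mathrm{UB}_D=+\infty$ for all $D$. If no dual linear decision rule is feasible, then $\mathrm{LB}_D=-\infty$ for all $D$.*

**Proof** Replace each $\psi_i$ in $\Lambda$ by its secant over $t_i(K)$. This gives an affine map from $K$ to $K'$ that preserves $z$. Composing these maps yields an affine map from $K_0$ to $K_D$ that preserves $\xi$, and it is linear because $\xi_1=1$. Its composition with a feasible signal is a feasible linear decision rule. ∎

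We will show that the strict version of this condition is sufficient for convergence. A primal linear rule $x_0$ has *margin* $\delta>0$ if $s_0:=b-Ax_0\ge\delta\mathrm e$ on $\Xi$. A dual linear rule $y_0$ has margin $\delta$ if $A^\top y_0=-c$ and $y_0\ge\delta\mathrm e$ on $\Xi$. By linearity, these relations extend to $K_0$.

**Example 2.3** Let $(\xi_2,\xi_3)$ be uniform on $[0,1]^2$, let $\delta\in[0,1]$, and consider

$$
\begin{array}{ll}
\text{minimize} & \mathbb E\big(-x(\xi)\big)\\
\text{subject to} & x(\xi)\ge-\delta,\quad x(\xi)\le\xi_2,\quad x(\xi)\le\xi_3 .
\end{array}
\tag{$\mathcal{SP}_\delta$}
$$

For $\delta=0$ this is [8, Example 5.1]. The optimal policy is $\min\{\xi_2,\xi_3\}$, and $\mathrm{OPT}=-1/3$. The mean of a linear rule is the average of its values at the corners $(1,0)$ and $(0,1)$, so $\mathrm{UB}_0=0$. A single fold represents the optimal policy as $\xi_2-(\xi_2-\xi_3)^+$. However, the corresponding signal takes the value $-1/2$ on $K_1$, so it is infeasible in $\mathcal{UB}$ whenever $\delta<1/2$.

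## 3 Convergence of the Primal and Dual Bounds

All constructions in this section use the following consequence of (1).

**(F)** If $\ell\preceq t\preceq u$, then one fold provides a signal, written $\psi(t)$, whose rule is $\psi(\bar t)$. Every affine inequality between $\tau$ and $\psi(\tau)$ that is valid on $[\ell,u]$ holds between the signals $t$ and $\psi(t)$ in the sense of $\preceq$.

### 3.1 Approximate Minima

We first construct a minimum of two signals whose basic inequalities nearly hold on the outer approximation.

**Lemma 3.1** *Let $0\preceq p,q\preceq1$, and let $N$ be a positive integer. With $N^2$ layers of $N$ folds each, one can construct a signal $\mu$ such that*

$$
0\preceq\mu\preceq1,\qquad \mu\preceq p+\tfrac{3}{2N},\qquad \mu\preceq q+\tfrac3{2N},\qquad \bar\mu\ge\min\{\bar p,\bar q\}.
$$

**Proof** Start from $t_1^0=\dots=t_N^0=0$. For $d=0,\dots,N^2-1$, set $\alpha^d_{N+1}=1-p$ and $\beta_0^d=1-q$, and define

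$$
\alpha_i^d=(t_i^d)^+,\qquad \beta_i^d=\alpha_i^d-t_i^d,\qquad t_i^{d+1}=\alpha_{i+1}^d-\beta_{i-1}^d\qquad(i=1,\dots,N).
\tag{2}
$$

Each value of $d$ takes one layer. If $-1\preceq t_i^d\preceq1$ for all $i$, then **(F)** gives

$$
\alpha_i^d\succeq0,\qquad\beta_i^d\succeq0,\qquad\alpha_i^d+\beta_i^d\preceq1,
\tag{3}
$$

and therefore $-1\preceq t_i^{d+1}\preceq1$. By induction, these inequalities hold throughout. Put

$$
S_i=\frac1{N^2}\sum_{d=0}^{N^2-1}\big(\alpha_{i+1}^d+\beta_i^d\big)\quad(i=0,\dots,N),\qquad \mu=1-\frac1{N+2}\sum_{i=0}^NS_i .
$$

Regrouping the terms shows that

$$
(N+2)(1-\mu)=(1-p)+(1-q)+\frac1{N^2}\sum_{d=0}^{N^2-1}\sum_{i=1}^N\big(\alpha_i^d+\beta_i^d\big).
\tag{4}
$$

Together with (3), this gives $0\preceq\mu\preceq1$.

By (2), we have $t_i^{d+1}-t_i^d=(\alpha_{i+1}^d+\beta_i^d)-(\alpha_i^d+\beta_{i-1}^d)$. Summing over $d$ gives $S_i-S_{i-1}=t_i^{N^2}/N^2$, which lies between $-N^{-2}$ and $N^{-2}$. Since $S_N\succeq1-p$, it follows that $S_i\succeq1-p-(N-i)/N^2$. Hence

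$$
1-\mu\ \succeq\ \frac{N+1}{N+2}\Big(1-p-\frac1{2N}\Big)\ \succeq\ 1-p-\frac3{2N}.
$$

The bound involving $q$ follows in the same way from $S_0\succeq1-q$.

Finally, fix $\xi$ and let $a=\max\{1-\bar p,1-\bar q\}$. Induction in (2) shows that $\bar\alpha_i^d+\bar\beta_i^d=|\bar t_i^d|\le a$. Now (4) implies $1-\bar\mu\le a$. ∎

Recursion (2) is the Engquist–Osher difference scheme [6] for the conservation law with flux $-|t|$. The signals $S_i$ are, up to sign, its time-averaged fluxes. Conservation makes them nearly equal, so each of them nearly dominates both boundary inputs. As conservation is a linear identity, it survives the convexification (1).

**Lemma 3.2** *Let $0\preceq p_0,\dots,p_r\preceq1$ with $r\le m$, and let $\eta\in(0,1]$. There is a signal $\mu$ such that $-\eta\preceq\mu\preceq p_i+\eta$ for all $i$, and $\bar\mu=\bar p_0$ wherever $\bar p_0=\min_i\bar p_i$. It requires $\mathcal O(\eta^{-2}\log^32m)$ layers and $\mathcal O(m\eta^{-3}\log^32m)$ folds.*

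**Proof** Apply Lemma 3.1 along a binary tree of height at most $h=\lceil\log_2(m+1)\rceil$, with $N=\lceil3h/(2\eta)\rceil$. The signal $\nu$ at the root satisfies $0\preceq\nu\preceq p_i+\eta$ for all $i$, and $\bar\nu\ge\min_i\bar p_i$. By **(F)**, we have $0\preceq(\nu-p_0)^+\preceq\eta$. Thus $\mu=\nu-(\nu-p_0)^+$, whose rule is $\min\{\bar\nu,\bar p_0\}$, has the required properties. We have used at most $hN^2+1$ layers and $mN^3+1$ folds. ∎

### 3.2 Safeguarded Decision Rules

Lemma 3.2 lets us carry out a ratio test inside the lifting.

**Lemma 3.3** *Let $s\succeq\gamma\mathrm e$ be an $\mathbb R^m$-valued signal, let $0\preceq\theta\preceq h$ with $h>0$, and let $v\in\mathbb R^m$ satisfy $\|v\|_\infty\le1$. For $\eta\in(0,1]$, and within the size bounds of Lemma 3.2, one can construct a signal $\theta'$ such that*

$$
s+\theta'v\succeq(\gamma-\eta h)\mathrm e,
$$

*and $\bar\theta'=\bar\theta$ wherever $\bar s+\bar\theta v\ge\gamma\mathrm e$.*

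**Proof** Apply Lemma 3.2 to $p_0=\theta/h$ and to the signals

$$
p_i=\min\Big\{1,\frac{s_i-\gamma}{h|v_i|}\Big\}\qquad\text{for all }i\text{ with }v_i<0.
$$

By **(F)**, these satisfy $0\preceq p_i\preceq1$ and $h|v_i|p_i\preceq s_i-\gamma$. Set $\theta'=h\mu$. For $v_i<0$ the asserted inequality follows from $\mu\preceq p_i+\eta$, and for $v_i\ge0$ it follows from $\mu\succeq-\eta$. Wherever $\bar s+\bar\theta v\ge\gamma\mathrm e$, we have $\bar p_0\le\bar p_i$ for all $i$, and thus $\bar\theta'=\bar\theta$. ∎

The direction $v$ in Lemma 3.3 cannot depend on $\xi$. We therefore need a fixed sequence of directions along which every target can be reached. Fix a subspace $V\ne\{0\}$ of $\mathbb R^m$ and numbers $\delta>0$ and $\kappa\ge1$. A *schedule* consists of vectors $v^1,\dots,v^J\in V$ with $\|v^l\|_\infty\le1$ and a step bound $h$ with $Jh\ge\delta$. We call $\theta\in[0,h]^J$ a *route* to $g\in V$ if

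$$
\sum_{l=1}^J\theta_lv^l=g\qquad\text{and}\qquad\sum_{l=1}^r\theta_lv^l\ge\min\{0,g\}-\frac\delta2\mathrm e\quad\forall r\le J.
\tag{5}
$$

**Lemma 3.4** *There are schedules of both of the following types such that every $g\in V$ with $\|g\|_\infty\le\kappa\delta$ has a route $\theta(g)$.*

*(i) $J\le2^{m+1}$, $h=\kappa\delta$, and $\theta(\cdot)$ is Borel measurable.*

*(ii) $J=\mathcal O(m^2\kappa)$, $Jh\le2m\kappa\delta$, and each $\theta_l(\cdot)$ is the positive part of a linear function.*

**Proof** *(i)* A nonzero vector of $V$ with inclusion-minimal support is called elementary. It is determined by its support up to scaling. List the at most $2^{m+1}$ elementary vectors with $\|v\|_\infty=1$. By the conformal decomposition theorem [13], every $g\in V$ is a nonnegative combination of elementary vectors from a common closed orthant. Such a combination has no cancellation. Its partial sums therefore lie componentwise between $0$ and $g$, and its coefficients are at most $\|g\|_\infty$. By Carathéodory's theorem, the vectors can be chosen linearly independent. Taking the first suitable family from a fixed list makes the coefficients Borel functions of $g$.

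*(ii)* Let $d=\dim V$. Multiply an $m\times d$ basis matrix of $V$ by the inverse of a $d\times d$ submatrix of largest absolute determinant. By Cramer's rule, the resulting basis $u^1,\dots,u^d$ has entries in $[-1,1]$. The coordinates $a_1,\dots,a_d$ of $g$ in this basis are entries of $g$.

Repeat the sequence $u^1,-u^1,\dots,u^d,-u^d$ exactly $M=\lceil2d\kappa\rceil$ times, with step lengths $a_i^+/M$ and $a_i^-/M$. Then $J=2dM$, and we may take $h=\kappa\delta/M$. Every partial sum lies within $dh\le\delta/2$ of the segment $[0,g]$ in the maximum norm, which proves (5). ∎

**Proposition 3.5** *Fix a schedule and an integer $j\ge1$. Let $s_0\succeq\delta\mathrm e$ and $0\preceq\theta_1,\dots,\theta_J\preceq h$ be signals. Then $jJ$ applications of Lemma 3.3 with $\eta=\delta/(4Jh)$ produce a signal $s$ with the following properties.*

*(i) $s\succeq0$, and $s-s_0$ takes values in $V$.*

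*(ii) If $\bar\theta(\xi)$ is a route to $g$ and $\bar s_0(\xi)+g\ge0$, then $\bar s(\xi)=\bar s_0(\xi)+(1-2^{-j})g$.*

*(iii) $\bar s=\Phi(\bar s_0,\bar\theta)$ for a Lipschitz map $\Phi$ that depends only on the schedule, $\delta$ and $j$.*

**Proof** We start from $s=s_0$ and proceed in phases $\lambda=1,\frac12,\dots,2^{1-j}$. We claim that at the start of phase $\lambda$,

$$
s\succeq\frac{\lambda\delta}4\mathrm e,\qquad\text{and}\qquad\bar s=\bar s_0+(1-\lambda)g\ \text{ at every }\xi\text{ as in (ii)}.
\tag{6}
$$

This holds for $\lambda=1$. In phase $\lambda$, for $l=1,\dots,J$, we apply Lemma 3.3 with direction $v^l$, step length $\lambda\theta_l/2$, step bound $\lambda h/2$ and threshold

$$
\gamma_l=\frac{\lambda\delta}4-(l-1)\frac{\eta\lambda h}2,
$$

and we replace $s$ by $s+\theta'v^l$. Each step provides the hypothesis of the next. After the last step we have $s\succeq\gamma_{J+1}\mathrm e=(\lambda\delta/8)\mathrm e$.

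Now fix $\xi$ as in (ii). For $\lambda'\in\{\lambda,\lambda/2\}$,

$$
\bar s_0+(1-\lambda')g=\lambda'\bar s_0+(1-\lambda')(\bar s_0+g)\ge\frac{\lambda\delta}2\mathrm e .
$$

The componentwise minimum of these two vectors is $\bar s_0+(1-\lambda)g+\frac\lambda2\min\{0,g\}$. By (5), we obtain

$$
\bar s_0+(1-\lambda)g+\frac\lambda2\sum_{l=1}^r\bar\theta_lv^l\ \ge\ \frac{\lambda\delta}4\mathrm e\ \ge\ \gamma_r\mathrm e\qquad\forall r\le J.
$$

By induction on $r$, no step is altered at $\xi$, and the phase adds $\lambda g/2$ to $\bar s$. This proves (6) for $\lambda/2$, and (i) and (ii) follow.

For (iii), note that the rules are computed from $\bar s_0$ and $\bar\theta$ by fixed affine maps and the functions $\tau^+$ and $\min\{1,\tau\}$. The ranges in (1) do not enter this computation. ∎

### 3.3 Error Bounds

For the primal problem we apply Proposition 3.5 with $V=\operatorname{range}A$ and $s_0=b-Ax_0$. By property (i), the signal $x=x_0-(A^\top A)^{-1}A^\top(s-s_0)$ has slack $s$ and is feasible in $\mathcal{UB}$. For the dual problem we take $V=\ker A^\top$ and replace $s_0$ by $y_0$. The resulting signal is then feasible in $\mathcal{LB}$. If $V=\{0\}$, there is nothing to prove. We therefore give the proofs for the primal problem only.

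**Theorem 3.6** *Let $x_0$ have margin $\delta$. Let $x$ be a signal of some lifting whose rule satisfies $A\bar x\le b$ and $\|A(\bar x-x_0)\|_\infty\le\kappa\delta$ on $\Xi$, where $\kappa\ge1$. For every integer $j\ge1$, the lifting can be extended by*

$$
\mathcal O\big(j\,m^6\kappa^4\log^32m\big)
$$

*scalar folds with at most two breakpoints each, so that $2^{-j}x_0+(1-2^{-j})\bar x$ is, on $\Xi$, the rule of a feasible solution of $\mathcal{UB}$. The analogous statement holds for $\mathcal{LB}$.*

**Proof** Use schedule (ii) of Lemma 3.4 with the signal $g=A(x_0-x)$. Obtain the signals $\theta_l$ by clipping the corresponding linear functions of $g$ to $[0,h]$. Then $0\preceq\theta_l\preceq h$, and $\bar\theta(\xi)$ is a route to $\bar g(\xi)$ for every $\xi\in\Xi$. Proposition 3.5 yields the asserted rule. It uses $\mathcal O(jm^2\kappa)$ steps with $\eta^{-1}\le8m\kappa$, and each step takes $\mathcal O(m\eta^{-3}\log^32m)$ folds. ∎

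The hypothesis on $x$ asks only for feasibility on the true support. The theorem does not conflict with the NP-hardness of checking this property, since the construction returns a feasible signal even if $\bar x$ is infeasible.

**Theorem 3.7** *Let $x_0$ have margin $\delta$, and let $\|s^*-s_0\|_\infty\le\kappa\delta$ on $\Xi$, where $\kappa\ge1$. There is a number*

$$
H=\mathcal O\big(\min\{8^m\kappa^2,\ m^4\kappa^3\}\log^32m\big)
$$

*such that, for all integers $j\ge1$ and $D\ge2+jH$,*

$$
\mathrm{UB}_D-\mathrm{OPT}\le2^{-j}\big(\mathbb E(c^\top x_0)-\mathrm{OPT}\big).
$$

*Likewise, if $y_0$ has margin $\delta$ and $\|y^*-y_0\|_\infty\le\kappa\delta$ on $\Xi$, then for the same $j$ and $D$,*

$$
\mathrm{OPT}-\mathrm{LB}_D\le2^{-j}\big(\mathrm{OPT}+\mathbb E(b^\top y_0)\big).
$$

**Proof** Take either schedule of Lemma 3.4 and set $\theta^*(\xi)=\theta(s^*(\xi)-s_0(\xi))$. This is a Borel function with values in $[0,h]^J$.

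Rules of depth one are dense in $L^1$. Indeed, continuous functions are dense in $L^1$, and the functions $\exp(f^\top\xi)$, $f\in\mathbb R^k$, span a dense subspace of $C(\Xi)$ by the Stone–Weierstrass theorem. Each of these exponentials is a uniform limit of piecewise linear functions of $f^\top\xi$.

We use one layer to approximate $\theta^*$ and a second layer to clip the approximation to $[0,h]^J$. This gives signals $0\preceq\theta_l\preceq h$ for which $\mathbb E\|\bar\theta-\theta^*\|$ is arbitrarily small. Proposition 3.5 then provides a feasible solution of $\mathcal{UB}$ whose slack has the rule $\Phi(s_0,\bar\theta)$. Since $\Phi$ is Lipschitz, this rule is arbitrarily close in $L^1$ to

$$
\Phi(s_0,\theta^*)=2^{-j}s_0+(1-2^{-j})s^*.
$$

As $c$ is bounded, the error bound follows.

Each of the $j$ phases takes $\mathcal O(J(Jh/\delta)^2\log^32m)$ layers. This is $\mathcal O(8^m\kappa^2\log^32m)$ for schedule (i) and $\mathcal O(m^4\kappa^3\log^32m)$ for schedule (ii). ∎

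The first layer in this proof depends on the optimal policy and may be very wide. At the cost of more depth, it can be replaced by an explicit construction.

**Corollary 3.8** *Let $x_0$ and $y_0$ have margin $\delta$, and let $\Gamma$ bound the Euclidean norms of $s_0$, $y_0$, $s^*$ and $y^*$ on $\Xi$. For every $\epsilon>0$, one can construct from $A$, $s_0$, $y_0$, $\delta$, $\Gamma$ and $\epsilon$ a lifting $L$ with $\mathrm{UB}(L)-\mathrm{LB}(L)\le\epsilon$. Its total number of folds and breakpoints is polynomial in $m$, $\Gamma/\delta$ and $\Gamma^2/\epsilon$.*

**Proof** Let $P$ be the orthogonal projection onto $V=\operatorname{range}A$, and let $M\ge4\Gamma/\delta$ be an integer. With $M^2$ layers of $m$ folds we implement the recursion

$$
s_{d+1}=s_0+P\big(s_d^+-s_0-y_0/M\big),\qquad d=0,\dots,M^2-1.
\tag{7}
$$

Fix $\xi$ and consider the values of the rules. Then (7) is gradient descent with step size $1/M$ on $s_0+V$ for the convex function $f(s)=y_0^\top s+\frac M2\|s^-\|^2$, whose gradient is $M$-Lipschitz. Hence $f(s_d)$ is nonincreasing and, by [2, Lemma 2.3],

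$$
f(s_{d+1})-f(s^*)\le\tfrac M2\big(\|s_d-s^*\|^2-\|s_{d+1}-s^*\|^2\big).
$$

Summing over $d$, we find that the last iterate $\hat s$ satisfies

$$
y_0^\top(\hat s-s^*)+\tfrac M2\|\hat s^-\|^2\le2\Gamma^2/M.
\tag{8}
$$

The first term is the excess cost of the decision with slack $\hat s$. Since $y_0-y^*\perp V$ and $y^{*\top}s^*=0$, it equals $y^{*\top}\hat s\ge-\Gamma\|\hat s^-\|$. Thus (8) implies $\|\hat s^-\|\le4\Gamma/M$.

Put $\lambda=4\Gamma/(\delta M)\le1$. The excess cost of $s_0$ is $y^{*\top}s_0\le\Gamma^2$. The slack $(1-\lambda)\hat s+\lambda s_0$ is therefore nonnegative and has excess cost at most $\Gamma^2(2/M+\lambda)$. The map in (7) is nonexpansive and $\|s_1-s_0\|\le\Gamma/M$, so $\|\hat s-s_0\|\le M\Gamma$. Theorem 3.6 with $\kappa=M\Gamma/\delta$ now gives

$$
\mathrm{UB}(L)-\mathrm{OPT}\le\Gamma^2\big(2/M+\lambda+2^{-j}\big).
$$

This is at most $\epsilon/2$ for polynomially bounded $M$ and $j$. Finally, append the same construction for the dual problem, with $s$ and $y$ interchanged and $V$ replaced by $V^\perp$. ∎

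**Remark 3.9** Under complete recourse, that is, if $Av\le-\mathrm e$ for some $v$, two layers suffice for the upper bound. For any signal $x$, the signal $x+v\sum_i(Ax-b)_i^+$ is feasible in $\mathcal{UB}$ by **(F)**. Approximating $x^*$ in $L^1$ by rules of depth one gives $\mathrm{UB}_2=\mathrm{OPT}$. This is the deflection idea of [4].

## 4 Lower Bounds on the Depth

We now show that width cannot replace depth in Example 2.3. The idea is to write $L(\xi)$ as an affine combination of points of $K_D$ at which every feasible signal is nearly zero. We arrange these points on a cycle. To carry the combination through one layer, it suffices to average neighboring points once, regardless of how many folds the layer has.

**Lemma 4.1** *Consider a layer with map $\Lambda$ and sets $K$ and $K'$ as in (1). Let $\zeta$, $w$ and $z_i$, $i\in\mathbb Z/2N\mathbb Z$, be points of $K$ with*

$$
2\sum_iz_i=\zeta+(4N-1)w.
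\tag{9}
$$

*Then there are points $z_i',w'\in K'$ that project onto $(z_i+z_{i+1})/2$ and $w$, respectively, and satisfy*

$$
2\sum_iz_i'=\Lambda(\zeta)+(4N-1)w'.
$$

**Proof** The identity holds in the old coordinates. The constraints in (1) separate across folds, so it suffices to choose the new coordinates for a single fold $(t,\psi)$. If $t$ is constant on $K$, there is nothing to prove. Otherwise, we rescale so that $t(K)=[0,1]$, and we put

$$
\pi=t(\zeta),\qquad\tau_i=\tfrac12\big(t(z_i)+t(z_{i+1})\big),\qquad\sigma(\tau)=(1-\tau)\psi(0)+\tau\psi(1).
$$

We give $w'$ the new coordinate $\sigma(t(w))$. Since $\sigma$ is affine, (9) implies

$$
2\sum_i\sigma(\tau_i)=\sigma(\pi)+(4N-1)\sigma(t(w)).
\tag{10}
$$

If $\pi\in\{0,1\}$, then $\sigma(\pi)=\psi(\pi)$, and we give $z_i'$ the new coordinate $\sigma(\tau_i)$. Assume now that $0<\pi<1$, and define

$$
a_i=\min\Big\{\frac{\tau_i}\pi,\ \frac{1-\tau_i}{1-\pi}\Big\}\ge0 .
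$$

We claim that $\sum_ia_i\ge1/2$, and we distinguish three cases.

(i) If $t(z_i)\le\pi$ for all $i$, then $a_i=\tau_i/\pi$. Applying $t$ to (9) gives $2\sum_i\tau_i\ge\pi$.

(ii) If $t(z_i)\ge\pi$ for all $i$, then $a_i=(1-\tau_i)/(1-\pi)$. Applying $1-t$ to (9) gives $2\sum_i(1-\tau_i)\ge1-\pi$.

(iii) Otherwise, $\pi$ lies between $t(z_i)$ and $t(z_{i+1})$ for some $i$. Then $\tau_i\ge\pi/2$ and $1-\tau_i\ge(1-\pi)/2$, so $a_i\ge1/2$.

The claim allows us to choose $\lambda_i\in[0,a_i]$ with $\sum_i\lambda_i=1/2$. We give $z_i'$ the new coordinate

$$
\sigma(\tau_i)+\lambda_i\big(\psi(\pi)-\sigma(\pi)\big).
$$

This choice is admissible in (1). Together with $\tau_i$, it is the convex combination of the graph points of $\psi$ at $0$, $\pi$ and $1$ with the nonnegative weights

$$
1-\tau_i-\lambda_i(1-\pi),\qquad\lambda_i,\qquad\tau_i-\lambda_i\pi .
$$

The required identity follows from (10) and $2\sum_i\lambda_i=1$. ∎

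**Theorem 4.2** *The upper bounds for $\mathcal{SP}_\delta$, where $\mathrm{UB}_0=0$ and $\mathrm{OPT}=-1/3$, have the following properties.*

*(i) If $\delta=0$, then $\mathrm{UB}_D=0$ for all $D$.*

*(ii) If $\delta>0$ and $\mathrm{UB}_D\le-1/6$, then $D\ge(112\,\delta)^{-2}$.*

*(iii) If $\delta>0$, then some lifting of depth $\lceil3/\delta\rceil^2+2$ with at most $\lceil3/\delta\rceil$ folds per layer satisfies $\mathrm{UB}(L)=-1/3$.*

**Proof** Let $x$ be a feasible signal of a lifting of depth $D\ge1$. Fix $\xi\in\Xi$ and a positive integer $N$. In $K_0$, take

$$
z_0=(1,\xi_2/2,0),\qquad z_N=(1,0,\xi_3/2),\qquad z_i=w=(1,0,0)\quad(i\ne0,N).
$$

These points satisfy (9) with $\zeta=\xi$. Applying Lemma 4.1 once per layer, we obtain points $\hat z_i,\hat w\in K_D$ with

$$
L(\xi)=2\sum_i\hat z_i-(4N-1)\hat w.
$$

The point $\hat z_i$ projects onto $\mathbb E\,z_{i+Z}$, where $Z$ is binomial with parameters $D$ and $1/2$. Write $\rho_r=\mathbb P(Z\equiv r\bmod2N)$. The second and third coordinates of $2\hat z_i$ are then $\xi_2\rho_{-i}$ and $\xi_3\rho_{N-i}$. We use the two upper constraints at $\hat z_i$ and the lower constraint at $\hat w$ to obtain

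$$
\bar x(\xi)\le\sum_r\min\{\xi_2\rho_r,\ \xi_3\rho_{r+N}\}+4N\delta .
$$

Let $G$ be the set of residues modulo $2N$ of the integers $l$ with $|l-D/2|<N/2$. Any two such integers differ by less than $N$, so $G$ and $G+N$ are disjoint. We bound the minimum by its first argument for $r\notin G$ and by its second argument for $r\in G$. In both cases only probabilities of residues outside $G$ occur. Thus

$$
\bar x(\xi)\le(\xi_2+\xi_3)\,\mathbb P\big(|Z-D/2|\ge N/2\big)+4N\delta .
$$

Taking expectations over $\xi$, and then the infimum over all feasible signals and liftings, yields

$$
\mathrm{UB}_D\ge-\mathbb P\big(|Z-D/2|\ge N/2\big)-4N\delta.
\tag{11}
$$

For $N>D$ the probability vanishes, which proves (i). In general it is at most $2\exp(-N^2/(2D))$ by Hoeffding's inequality [9]. With $N=\lceil3\sqrt D\rceil\le4\sqrt D$, inequality (11) gives

$$
\mathrm{UB}_D\ge-2\exp(-9/2)-16\,\delta\sqrt D .
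$$

Since $1/6-2\exp(-9/2)>1/7$, statement (ii) follows.

For (iii), apply Lemma 3.1 to $p=\xi_2$ and $q=\xi_3$ with $N=\lceil3/\delta\rceil$, so that $3/(2N)\le\delta/2$. Use two further layers to define

$$
\mu'=\mu-(\mu-\xi_2)^+,\qquad x=\mu'-(\mu'-\xi_3)^+.
$$

By **(F)**, each of the two subtracted signals lies between $0$ and $\delta/2$, so $x\succeq-\delta$. Moreover, $x\preceq\mu'\preceq\xi_2$ and $x\preceq\xi_3$. Hence $x$ is feasible in $\mathcal{UB}$, and its rule is $\min\{\bar\mu,\xi_2,\xi_3\}=\min\{\xi_2,\xi_3\}$. ∎

In $\mathcal{SP}_\delta$, the rule $x_0=-\delta/2$ has margin $\delta/2$, and we may take $\kappa=3/\delta$. Three halvings bring its error below $1/6$. Statement (ii) therefore shows that the exponent of $\kappa^2$ in Theorem 3.7 cannot be lowered, even for $m=3$. Statement (i) shows that strict feasibility of the linear rule cannot be weakened to feasibility.

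**Remark 4.3** Lemma 4.1 does not use piecewise linearity. Statements (i) and (ii) thus remain valid for arbitrary continuous functions $\psi$ of one variable, even if the convex hull of each graph is represented exactly.

## 5 Two-Stage Stochastic Programs

Suppose that a decision $u$ from a convex set $U$ is taken at cost $d^\top u$ before $\xi$ is observed. The recourse constraints become $Ax(\xi)\le b(\xi)-T(\xi)u$, where $T$ is linear in $\xi$. We keep **(S1)** and **(S2)**, and we replace **(S3)** by the requirement that the dual recourse problem be feasible for every $\xi\in\Xi$.

Let $F(u)$ be the total expected cost of $u$ under optimal recourse. Let $U_0$ be the set of all $u\in U$ that admit a feasible linear recourse rule. We define $\mathrm{UB}_D$ as before, now minimizing the total cost over $u\in U$ as well.

**Theorem 5.1** *If some $u_0\in U$ admits a linear recourse rule with positive margin, then*

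$$
\lim_{D\to\infty}\mathrm{UB}_D=\inf_{u\in U_0}F(u).
$$

**Proof** By Proposition 2.2, every $u$ that is feasible at some depth belongs to $U_0$, and its objective value is at least $F(u)$. Conversely, let $u\in U_0$ and $\lambda\in(0,1)$. Mixing the two linear rules shows that $u_\lambda=(1-\lambda)u+\lambda u_0$ admits a linear rule with positive margin. The recourse problem at $u_\lambda$ satisfies **(S1)**–**(S3)**. Theorem 3.7 and the convexity of $F$ thus give

$$
\lim_{D\to\infty}\mathrm{UB}_D\le F(u_\lambda)\le(1-\lambda)F(u)+\lambda F(u_0).
$$

Both values on the right are finite, and we let $\lambda$ tend to zero. ∎

In the limit, iterated liftings therefore evaluate the recourse cost exactly, while they admit the same first-stage decisions as linear decision rules.

## 6 Procurement Example

We close with a problem in which depth is needed for the lower bound. A buyer observes the prices $\xi_2+\delta$ and $\xi_3+\delta$ of two suppliers, where $(\xi_2,\xi_3)$ is uniform on $[0,1]^2$ and $\delta\in[0,1]$. The buyer must then purchase at least one unit:

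$$
\begin{array}{ll}
\text{minimize} & \mathbb E\big((\xi_2+\delta)x_1(\xi)+(\xi_3+\delta)x_2(\xi)\big)\\
\text{subject to} & x_1(\xi)+x_2(\xi)\ge1,\quad x_1(\xi)\ge0,\quad x_2(\xi)\ge0 .
\end{array}
$$

The optimal value is $\delta+1/3$. The problem has complete recourse, so $\mathrm{UB}_2=\mathrm{OPT}$ by Remark 3.9.

Problem $\mathcal{LB}$ maximizes $\mathbb E(\bar y)$ over scalar signals with $y\succeq0$, $y\preceq\xi_2+\delta$ and $y\preceq\xi_3+\delta$. The substitution $y=x+\delta$ turns these into the constraints of $\mathcal{SP}_\delta$, so Theorem 4.2 applies. Linear dual rules give the bound $\delta$. For $\delta>0$, at least $(112\,\delta)^{-2}$ layers are needed to raise it to $\delta+1/6$, and $\lceil3/\delta\rceil^2+2$ layers make it exact. For $\delta=0$, the lower bound is zero at every depth and width.

Our results determine the dependence of the depth on the margin for a fixed number of constraints and a fixed relative accuracy. We do not know whether the factor $j$ in Theorem 3.7 is necessary, or whether the quadratic dependence on $\kappa$ can be combined with a polynomial dependence on $m$. The proofs do not cover problems with more than two stages.
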